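# One Bounded-Difference Argument for Both PAC-Bayesian Risk Certificates for SimCLR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive models such as SimCLR are trained on batches in which each sample is a negative for all the others, so their empirical loss is not an average of independent terms. Van Elst and Ghoshdastidar gave two risk certificates for this loss, an extended McAllester bound and an extended PAC-Bayes-kl bound, with a separate argument for each. We derive both from one bounded-difference lemma for the loss with a constant added to its softmax denominator. The new observation is that the similarity matrix is positive semidefinite, so the Cauchy–Schwarz inequality limits the influence of one sample on the rest of its batch. The second certificate then needs no probabilistic argument of its own. This also closes a gap in its original proof and, for large batches, reduces the constant of the first certificate from order $e^{2/\tau}$ to order $e^{1/\tau}$, where $\tau$ is the temperature.

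## 1 Introduction

Contrastive learning trains a representation to recognize two augmented views of one instance among views of other instances. In SimCLR [2], these negative samples come from the same batch, which makes the terms of the empirical loss dependent.

Much of the generalization theory for contrastive losses assumes independent training tuples, from the Rademacher bounds of Arora et al. [3] to the recent analysis of Whiteley [5]. Nozawa et al. [4] developed PAC-Bayes bounds and allowed dependence through an $f$-divergence.

The closest work is that of van Elst and Ghoshdastidar [1], whose main result is a pair of certificates for the SimCLR loss. The first [1, Theorem 3] combines McDiarmid's inequality [6] with an argument of McAllester [7]. For the second [1, Theorem 4], they replace the sum over negatives by its conditional mean, apply the PAC-Bayes-kl theorem [8] to the resulting intermediate loss, and return to the data through a further concentration step. The two arguments use eight lemmas and a corollary. We know of no other proof of either certificate.

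| | Bounded differences | Tail-to-moment lemma | PAC-Bayes-kl theorem | Concentration of negatives | Union bound |
|---|:-:|:-:|:-:|:-:|:-:|
| First certificate in [1] | ✓ | ✓ | | | |
| Second certificate in [1] | | | ✓ | ✓ | ✓ |
| Both certificates (this paper) | ✓ | | | | |

*Table 1. Probabilistic ingredients of the proofs, apart from the change of measure on which all of them rely.*

### Motivation and contributions in this work

Our aim is to show that one probabilistic argument suffices. We prove a single inequality with a free offset $\theta$ (Theorem 1). At $\theta=0$ it contains the first certificate. At one positive value of $\theta$ it implies the second by a deterministic comparison (Theorem 2). We place no additional restriction on the temperature, batch size, sample size or confidence level.

The division of the bounded difference into a sample's own term and its effect on the others, and the termwise estimate of that effect, come from [1, Lemma 1]. The Gaussian identity that replaces the tail-to-moment lemma is classical [10, Theorem 2.6] and has been used for PAC-Bayes bounds by Hellström and Durisi [11] and Zitouni et al. [13]. Fujisawa and Futami [12] also combine bounded differences with PAC-Bayes theory. Our contributions are the Cauchy–Schwarz estimate and the resulting elimination of the second argument.

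Section 2 fixes notation, Section 3 contains the proofs, and Section 4 compares constants. Section 5 discusses the scope of the results. Two constants differ between the statements and the proofs in [1], and Appendix A shows that in each case the reading we do not prove is false.

## 2 Preliminaries

We first describe the loss and then state the two standard results that we use.

### 2.1 SimCLR framework

**Data distribution.** The dataset $S$ consists of $n$ i.i.d. positive pairs $(x_i,x_i^+)$. The two members of a pair may be dependent. The indices are divided into batches of size $m\ge2$ independently of the data, and we condition on this division. We write $k=m-1$, and $N(i)$ for the $k$ other indices in the batch of $i$.

**Representation function.** A representation is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$. For $\tau>0$, let
$$
\operatorname{sim}(x,x')=e^{f(x)^\top f(x')/\tau}\in[a,b],\qquad a=e^{-1/\tau},\quad b=e^{1/\tau}.
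$$

**Contrastive loss.** For an offset $\theta\ge0$, define
$$
\ell^\theta(x,x^+,X)=\log\frac{\operatorname{sim}(x,x^+)+\sum_{x'\in X}\operatorname{sim}(x,x')+\theta}{\operatorname{sim}(x,x^+)},
$$
$$
\widehat L^\theta_S(f)=\frac1{2n}\sum_{i=1}^n\Big[\ell^\theta\big(x_i,x_i^+,(x_j)_{j\in N(i)}\big)+\ell^\theta\big(x_i^+,x_i,(x_j^+)_{j\in N(i)}\big)\Big], \tag{1}
$$
and $L^\theta(f)=\mathbb E_S\widehat L_S^\theta(f)$. The empirical and population losses of [1] are $\widehat L_S=\widehat L_S^0$ and $L=L^0$. Their $\varepsilon$-modified loss $L'_S$ is $\widehat L_S^{2\varepsilon}$.

### 2.2 PAC-Bayes Theory

**Notation.** Throughout, $P$ is a prior on representations that does not depend on $S$. The loss of a posterior $Q$ is the average of the loss over $f\sim Q$. We write $\mathrm{kl}(q\|p)$ for the divergence between Bernoulli laws, and
$$
\mathrm{kl}^{-1}(q,c)=\sup\{p\in[q,1]:\mathrm{kl}(q\|p)\le c\},
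$$
with the value $1$ when $q\ge1$.

**Bounded differences** ([6]; [9, proof of Theorem 6.2]). Suppose that a function $F$ of $n$ independent variables changes by at most $c$ when any one variable is replaced. Then, for every real $\lambda$,
$$
\mathbb E\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2nc^2/8}. \tag{2}
$$

**Change of measure** [9, Corollary 4.15]. For every bounded measurable $\phi$ and every $Q$,
$$
\mathbb E_Q\,\phi\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\,e^{\phi}. \tag{3}
$$

## 3 Risk Certificates for Contrastive Learning

We prove the first certificate for an arbitrary offset and then deduce the second from it.

### 3.1 First PAC-Bayes certificate

**Theorem 1 (Certificate with an offset).** *Fix $\theta\ge0$ and $\delta\in(0,1)$, and set*
$$
R=\frac{4k}{m\tau},\qquad u=\frac{b-a}{ma+\theta},\qquad I=k\log(1+u).
$$
*If $u\le1$, one may instead take $I=\sqrt{ku}$. With probability at least $1-\delta$, every posterior $Q$ satisfies*
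$$
\big|L^\theta(Q)-\widehat L_S^\theta(Q)\big|\le (R+I)\sqrt{\frac{\mathrm{KL}(Q\|P)+\log\frac{\sqrt n}{\delta}}{2(n-1)}}. \tag{4}
$$

At $\theta=0$ we have $1+u=(m-1+e^{2/\tau})/m$. Since $R\le4/\tau$ and $\sqrt n\le 2n$, the first certificate follows.

**Corollary 1 (Extended McAllester bound [1, Theorem 3]).** *With probability at least $1-\delta$, every $Q$ satisfies*
$$
L(Q)\le\widehat L_S(Q)+\Big(\frac4\tau+(m-1)\log\frac{m-1+e^{2/\tau}}{m}\Big)\sqrt{\frac{\mathrm{KL}(Q\|P)+\log\frac{2n}{\delta}}{2(n-1)}}.
$$

**Remark 1.** The statement in the arXiv version of [1] has $4$ where its proof has $4/\tau$. This is a misprint: with $4$, the bound fails at small temperatures (Appendix A.1).

Theorem 1 rests on the following lemma. The last part of its proof is not needed for Corollary 1.

**Lemma 1 (influence of one pair).** *For every $f$, replacing one positive pair changes $n\widehat L_S^\theta(f)$ by at most $R+I$.*

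*Proof.* The two halves of (1) have the same form, so it suffices to treat the sum with anchors $x_i$. Only one batch is affected. Number its pairs $1,\dots,m$ so that the last one is replaced.

*The pair's own term.* This term increases with the similarities of the negatives and decreases with that of the positive. It therefore lies in an interval of length
$$
\log\frac{a+kb+\theta}{a}-\log\frac{b+ka+\theta}{b}\le\frac2\tau+\log\frac{a+kb}{b+ka}\le R.
$$
For the last step, $\log\frac{a+kb}{b+ka}=2\operatorname{artanh}\big(\frac{k-1}{m}\tanh\frac1\tau\big)\le\frac{2(k-1)}{m\tau}$, because $\operatorname{artanh}$ is convex on $[0,1)$.

*The other terms.* Put $H_{ij}=\operatorname{sim}(x_i,x_j)-a\in[0,b-a]$. For $i\le k$, the numerator in the $i$-th term is $D_i+H_{im}$, where $D_i$ does not involve pair $m$ and
$$
D_i\ge ma+\theta+\sum_{j\le k,\ j\ne i}H_{ij}. \tag{5}
$$
Thus pair $m$ contributes to these terms exactly
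$$
J=\sum_{i\le k}\log\Big(1+\frac{H_{im}}{D_i}\Big)\in\big[0,\,k\log(1+u)\big].
$$

*The case $u\le1$.* Now $H_{ii}=b-a\le ma+\theta$, so (5) gives $D_i\ge\sum_{j\le k}H_{ij}$. The matrix $H$ is positive semidefinite, since
$$
H_{ij}=(1-a)+\sum_{l\ge1}\frac{(f(x_i)^\top f(x_j))^l}{\tau^l\,l!}
$$
expresses it as a nonnegative combination of Gram matrices of tensor powers. Apply $\log(1+x)\le x$, the Cauchy–Schwarz inequality for the form $H$, and $2/(D_iD_j)\le D_i^{-2}+D_j^{-2}$ as in Schur's test:
$$
J^2\le\Big(\sum_{i\le k}\frac{H_{im}}{D_i}\Big)^2
\le H_{mm}\sum_{i,j\le k}\frac{H_{ij}}{D_iD_j}
\le\sum_{i\le k}\frac{H_{mm}}{D_i}\cdot\frac{\sum_{j\le k}H_{ij}}{D_i}\le ku. \qquad\blacksquare
$$

*Proof of Theorem 1.* Let $Y_f=(\widehat L_S^\theta(f)-L^\theta(f))/(R+I)$, and let $Z$ be an independent standard Gaussian. The identity $e^{y^2/2}=\mathbb E_Ze^{yZ}$, Lemma 1 and (2) give
$$
\mathbb E_S\,e^{2(n-1)Y_f^2}=\mathbb E_Z\mathbb E_S\,e^{2\sqrt{n-1}\,ZY_f}\le\mathbb E_Z\,e^{(n-1)Z^2/(2n)}=\sqrt n.
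$$
By Markov's inequality, $\mathbb E_P\,e^{2(n-1)Y_f^2}\le\sqrt n/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and (3) give $2(n-1)(\mathbb E_QY_f)^2\le\mathrm{KL}(Q\|P)+\log(\sqrt n/\delta)$ for all $Q$. ∎

### 3.2 Second PAC-Bayes certificate

The second certificate rescales the loss by a constant $B$ that exceeds an upper bound on the loss by $\varepsilon$. Its kl term is therefore at most a constant times the squared gap divided by $\varepsilon$. With a suitable offset, Lemma 1 gives $(R+I)^2=O(\varepsilon)$, so (4) already controls this quantity. What remains is to check the constants.

**Theorem 2 (Extended PAC-Bayes-kl bound [1, Theorem 4]).** *Fix $\delta\in(0,1)$. For $\alpha\in(0,1)$, let*
$$
\varepsilon=(b-a)\sqrt{\frac{m-1}{2\alpha}\log\frac2\delta},\qquad
B=\frac1\tau+\log\big(me^{1/\tau}\big)+\varepsilon,\qquad
\eta=\Big(\frac\delta2\Big)^{\frac{1-\alpha}{\alpha}}.
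$$
*With probability at least $1-\delta$, every $Q$ satisfies*
$$
L(Q)\le\inf_{\alpha\in(0,1)}B\cdot\mathrm{kl}^{-1}\bigg(\frac{\widehat L_S^{2\varepsilon}(Q)}{B}+\eta,\ \frac{\mathrm{KL}(Q\|P)+\log\frac{\sqrt n}\delta}{n}\bigg).
$$

**Remark 2.** This is the statement of [1] without its final nonnegative term $(\delta/2)^{1/\alpha}$, and is thus slightly stronger. The proof in [1] uses the smaller scale $B'=\frac1\tau+\log(me^{1/\tau}+\varepsilon)$. Its Lemma 8 averages over the negatives while holding $f\sim Q$ fixed, which is not justified when $Q$ depends on $S$. With $B'$, the bound is false (Appendix A.2).

For the proof, take $\theta=(b-a)\sqrt k$, which does not depend on $\alpha$. Define
$$
r=\frac\varepsilon\theta=\sqrt{\frac{\log(2/\delta)}{2\alpha}}>\frac12,\qquad
g=\log\Big(1+\frac{2\varepsilon}{mb}\Big)+B\eta.
$$
The quantity $g$ is a lower bound on what the certificate adds to the empirical loss. An elementary estimate shows that it covers the contribution of $R$.

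**Lemma 2 (size of the slack).** $\frac mkR^2\le5\varepsilon g$.

*Proof.* Write $\beta=2/\tau$, so that $\frac mkR^2=4\beta^2k/m$. We bound the two parts of $\varepsilon g$ separately, using $m\ge2\sqrt k$ in both.

Comparing Taylor coefficients with the help of $(2j+1)(2j+2)\le3\cdot4^j$ gives
$$
(b-a)^2=2\cosh\beta-2\ge\tfrac23\beta^2\cosh(\beta/2)\ge\tfrac13\beta^2b.
$$
Since $2\theta/(mb)\le1$, concavity of the logarithm yields
$$
\varepsilon\log\Big(1+\frac{2\varepsilon}{mb}\Big)\ge\frac{2\theta^2}{mb}\,r\log(1+r)\ge\frac{4\beta^2k}{m}\cdot\frac{r\log(1+r)}6.
$$
Next, $b-a\ge\beta$ gives $\varepsilon\ge2r\beta k/m$ and $B\ge(1+r)\beta$, while $\eta=(2/\delta)e^{-2r^2}\ge2e^{-2r^2}$. Hence
$$
\varepsilon B\eta\ge\frac{4\beta^2k}{m}\cdot r(1+r)e^{-2r^2}.
$$
The function $r\log(1+r)/6$ is increasing and $r(1+r)e^{-2r^2}$ is log-concave, so lower bounds on intervals can be read from endpoints. On $[0.5,1.1]$, $[1.1,1.4]$ and $[1.4,\infty)$, their sum is at least $0+0.205$, $0.136+0.066$ and $0.204+0$, respectively. Each of these exceeds $1/5$. ∎

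*Proof of Theorem 2.* Our offset has $u\le1$. Work on the event on which (4) holds with $I=\sqrt{ku}$. Fix any $Q$ and $\alpha$, and put
$$
p=L(Q),\qquad q=\widehat L_S^{2\varepsilon}(Q)+B\eta,\qquad\Delta=p-q.
$$
We have $p\le\log(mb/a)=B-\varepsilon$. Also $q\ge\log2$, because $a+2\varepsilon\ge b$. The claim is immediate if $\Delta\le0$, so assume $\Delta>0$.

The $m$ similarities in a loss term sum to at most $mb$. Therefore $\ell^t-\log(1+t/(mb))$ is nondecreasing in the offset $t$. Comparing the offsets $0\le\theta\le2\varepsilon$ gives
$$
L^\theta(Q)-\widehat L_S^\theta(Q)\ge\Delta+g\qquad\text{and}\qquad q\ge g. \tag{6}
$$
From $m\ge2\sqrt k$ we get $I^2\le\theta/(a+b)\le\theta/2$, and so $\frac mkI^2\le2\varepsilon\le3\varepsilon q$. Together with Lemma 2, $g\le q$ and $\sqrt5+\sqrt3<4$, this shows that
$$
\sqrt{m/k}\,(R+I)\le\sqrt{5\varepsilon g}+\sqrt{3\varepsilon q}\le2\sqrt\varepsilon\,(\sqrt g+\sqrt q). \tag{7}
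$$

We now bound the kl term. Since $B-v\ge\varepsilon$ on $[q,p]$ and $v\mapsto 1-q/v$ is concave,
$$
\mathrm{kl}\Big(\frac qB\Big\|\frac pB\Big)=\int_q^p\frac{1-q/v}{B-v}\,dv\le\frac{\Delta^2}{\varepsilon(\Delta+2q)}.
$$
By Cauchy–Schwarz,
$$
(\Delta+g)^2(\Delta+2q)\ge\Delta(\Delta+2g)(2q+\Delta)\ge2\Delta^2(\sqrt g+\sqrt q)^2.
$$
Using (7), and then (6), (4) and $k/m\le(n-1)/n$, we conclude that
$$
\mathrm{kl}\Big(\frac qB\Big\|\frac pB\Big)
\le\frac{(\Delta+g)^2}{2\varepsilon(\sqrt g+\sqrt q)^2}
\le\frac{2k}{m}\cdot\frac{(\Delta+g)^2}{(R+I)^2}
\le\frac{\mathrm{KL}(Q\|P)+\log\frac{\sqrt n}\delta}{n}.
$$
This is the required bound for the given $\alpha$. The event does not depend on $\alpha$, so the infimum is valid too. ∎

## 4 Numerical Comparison

If $m\ge e^{2/\tau}-1$, then $u\le1$ already at $\theta=0$, and Theorem 1 holds with a constant of at most $4/\tau+e^{1/\tau}$. The constant in Corollary 1 tends to $4/\tau+e^{2/\tau}-1$ as $m$ grows. For smaller batches, the offset $\theta=b-a$ ensures $u\le1$ and still certifies $L$, because $L\le L^\theta$. Table 2 evaluates the constants at the settings of [1].

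| | $\tau=1$ | $\tau=0.7$ | $\tau=0.5$ | $\tau=0.2$ |
|---|--:|--:|--:|--:|
| Constant of [1] (Corollary 1) | 10.3 | 21.5 | 56.4 | 1138.0 |
| $R+I$ with $\theta=0$ | 6.5 | 9.7 | 15.3 | 1137.9 |
| $R+I$ with $\theta=b-a$ | 6.5 | 9.6 | 14.6 | 35.6 |

*Table 2. Constants for $m=250$, computed from the formulas without training any model. The last row must be used with the larger empirical loss $\widehat L_S^{\,b-a}$.*

## 5 Discussion and Future Work

**Bounding techniques.** In [1], the constant added to the denominator absorbs fluctuations of the sum over negatives. Here it limits the influence of a single pair. That property holds for every representation and every dataset, so data-dependent posteriors need no extra treatment.

**Other results.** We have treated the two certificates for the loss (1). We make no claim about the downstream and zero-one bounds of [1].

**Temperature.** We do not know whether the order $e^{1/\tau}$ is optimal for large batches. The Cauchy–Schwarz step uses only the range, diagonal and positive semidefiniteness of the similarity matrix, and the geometry of the sphere may give more.

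## A Counterexamples to the Other Readings

These examples justify Remarks 1 and 2. The proofs in Section 3 do not use them.

### A.1 The first certificate with $4$ in place of $4/\tau$

Take $m=2$, $n=100$, $\tau=1/25$ and $\delta=2^{-51}$. Let $P=Q$ be concentrated on one $f$, with $f(x)=\xi v$ and $f(x^+)=-\xi v$ for a fixed unit vector $v$ and a uniform sign $\xi$.

A batch has average loss $\log2$ if its two signs differ. Otherwise its average loss is $\log 2+h$, where $h=\log\frac{1+e^{50}}2>49$. With probability $2^{-50}>\delta$, the signs differ in every batch, and then $L(Q)-\widehat L_S(Q)=h/2$. The misprinted bound allows a gap of only
$$
(4+h)\sqrt{\frac{\log200+51\log2}{198}}<0.46\,(4+h)<\frac h2.
$$

### A.2 The second certificate with $B'$ in place of $B$

Let $n=m\to\infty$, $\tau=2/\log m$, $\delta=1/2$ and $\alpha=\log4/\log m$. Then $\eta=4/m$, $2\varepsilon/b\le\sqrt{2m\log m}$ and $B'=(2+o(1))\log m$.

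Let $x$ be uniform on $\mathcal X=\{1,\dots,m^3\}$, and let $x^+=x$. Given orthonormal vectors $e_0,\dots,e_{m^3}$ and a set $A\subseteq\mathcal X$, define
$$
f_A(x)=\begin{cases}e_0,&x\in A,\\[2pt] \frac12e_0+\frac{\sqrt3}2e_x,&x\notin A.\end{cases}
$$
Under $P$, each point belongs to $A$ independently with probability $\pi=1/\log m$. Let $Q$ be $P$ conditioned on $A$ containing no point of $S$. Then $\mathrm{KL}(Q\|P)\le-n\log(1-\pi)=o(n)$.

With probability $1-o(1)$, the points of $S$ are distinct. Under $Q$, their representations then have pairwise inner products $1/4$, so
$$
\widehat L_S^{2\varepsilon}(Q)=\log\big(1+km^{-3/8}+2\varepsilon/b\big)=\big(\tfrac58+o(1)\big)\log m.
$$
Pinsker's inequality gives $\mathrm{kl}^{-1}(q,c)\le q+\sqrt{c/2}$. The certificate with $B'$ is therefore at most $(\frac58+o(1))\log m$, even after adding $B'(\delta/2)^{1/\alpha}$ and replacing $\sqrt n$ by $4\sqrt n$.

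A fresh batch consists of distinct points outside $S$ with probability $1-o(1)$. By Chebyshev's inequality, a given anchor then has at least $\pi k/2$ negatives in $A$ with probability $1-o(1)$. Each of them has inner product at least $1/2$ with the anchor. Since the loss is nonnegative,
$$
L(Q)\ge(1-o(1))\log\big(\tfrac12\pi k\,m^{-1/4}\big)=\big(\tfrac34-o(1)\big)\log m.
$$
The certificate with $B'$ thus fails with probability tending to one.
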